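# Frequency Regulation and Economic Dispatch Using Disconnected Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integral frequency control when the $n$ buses of a power grid form $k$ communication components that exchange no messages. Each bus sets its price by integrating a weighted average of the frequencies in its component. Under the DC power flow model and for small gains, one number, the *gap constant*, governs the tradeoff between price disagreement and convergence time. For given components, we show that the least gap constant is within a factor of two of a random-walk hitting time, and that hitting distributions are near-optimal weights.

We then choose the components. On every grid, the least gap constant lies between $1/(2\Lambda(k/2))$ and $4/\Lambda(2k)$, where $\Lambda(t)$ is the largest total gain of purely local integrators under which no bus covers more than $1/t$ of its own perturbation. For mean component size $m=n/k\ge 8$, it is at most $\frac{64}{mn}\sum_{i>m/8}1/\lambda_i$, where the $\lambda_i$ are the Laplacian eigenvalues. A lower bound of the same form holds on vertex-transitive grids. On rings and tori, small components that follow the power lines gain only a constant factor, whereas interleaved components gain factors of order $m^2$ and $m$, respectively.

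## I. Introduction

A growing share of frequency regulation is supplied by small resources spread over the grid. After a change of load, these resources should restore the nominal frequency, and should divide the extra power so that their marginal costs agree. Local measurements suffice for the first goal. The standard controllers for the second goal use a communication network that spans all controllable buses. They either average marginal costs between neighbors [2], [3], or gather frequencies and broadcast a price [4].

Such a network may not exist. Links fail, and resources may belong to competing aggregators, each of which communicates only with its own fleet. The controller of [5] compensates for one failed link by measuring a line flow, but has no optimality guarantee under several failures. Leaky integrators [6] equalize marginal costs without messages, but leave a frequency error. The cluster-based dispatch of [7] keeps communication between the clusters.

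The closest work is that of Zhang and Modiano [1]. They showed that local integrators with a small common gain are nearly optimal, at the price of slow convergence. For a disconnected communication network, they placed integrators at the ends of power lines that join the components, and argued that lines of large susceptance are preferable. Their simulations show that partial communication shortens the time needed to reach a target cost. They do not determine how large this benefit can be, and their communication links run parallel to the power lines.

In this paper, we ask *who should communicate with whom, if the buses must form $k$ separate groups*. We consider controllers in which each price is a linear integral of the frequencies within a group, and we measure them by a gap constant defined in Section III. We determine the best constant for any given grouping within a factor of two. We then characterize the best grouping on every grid, up to constant factors in the value and in $k$. One consequence is that for $k\le n/4$, every grid with susceptances at least $b$ has a grouping with gap constant at most $64k^2/(nb)$. To our knowledge, these are the first two-sided bounds for dispatch under an arbitrary disconnected communication network.

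Our tools come from potential theory. Hitting distributions, the maximum principle, and the use of energy minimizers as evenly spread point sets are classical [8], [9]. Avena and Gaudillière [10] used random forests to construct a random set whose expected hitting time does not depend on the starting point. Here we need $k$ disjoint sets, all of which are hit quickly from every point. One of our lemmas adapts a reweighting lemma of Cohen et al. [11]. Spectral tail sums like ours appear in the theory of sampling numbers [12].

Section II gives the model, and Section III introduces the controller and its gap constant. Section IV optimizes the weights, and Section V optimizes the components. Section VI treats distributed averaging at arbitrary gain. Section VII gives examples, and Section VIII concludes.

## II. Model

The grid is a connected graph $(V,E)$ with $n\ge2$ buses and lossless lines. Line $(i,j)$ has susceptance of magnitude $B_{ij}\ge b>0$. The Laplacian $L$ is given by $(Lx)_j=\sum_i B_{ij}(x_j-x_i)$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudo-inverse $L^+$. Effective resistances are computed with the $B_{ij}$ as conductances, and $R$ is the largest effective resistance between two buses.

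All variables are deviations from a balanced initial state. As in [1], the angles $\theta$ and frequencies $\omega$ obey

$$\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=-D_j\omega_j+p_j+u_j-(L\theta)_j. \tag{1}$$

Here $D_j>0$, and $M_j$ is positive at generators and zero at loads. Let $\bar D=\sum_jD_j$. The perturbation $p=\Delta p\,e_l$ is a step of size $\Delta p\ne0$ at an unknown bus $l$, and $u$ is the adjustable power.

Bus $j$ has a closed convex cost $f_j$ with minimum $f_j(0)=0$, such that $f_j(u)-a_ju^2/2$ is convex for some $a_j>0$. Capacity limits are modeled by letting $f_j=\infty$ outside an interval. At price $v$, the bus supplies

$$U_j(v)=\arg\min_u\,\{f_j(u)-vu\}.$$

The function $U_j$ vanishes at zero, and its difference quotients lie in $[\sigma_j,1/a_j]$ for some $\sigma_j\ge0$. We assume that $\sigma=\sum_j\sigma_j>0$, and we write

$$\alpha=\sum_j 1/a_j,\qquad \pi_j=1/(\alpha a_j).$$

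*Quadratic costs* means $f_j(u)=a_ju^2/2$ for all $j$. Economic dispatch minimizes $\sum_jf_j(u_j)$ subject to $\sum_ju_j=-\Delta p$. The *excess cost* of a steady state is its cost minus this minimum.

For a vector $x$, let $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$. Let $x^+$ be its positive part, and let $x_S$ equal $x$ on the set $S$ and zero elsewhere. Vector inequalities are entrywise. We will use

$$|q^\top x|\le \operatorname{osc}(x)\sum_jq_j^+\qquad\text{whenever }\mathbf 1^\top q=0. \tag{2}$$

## III. Integral control within components

The communication components form a partition $\mathcal S$ of $V$ into $k\ge2$ nonempty sets, which need not be connected in the power grid. A matrix $W$ is *admissible* if $W\mathbf 1=\mathbf 1$ and $W_{ij}=0$ whenever $i$ and $j$ lie in different components. Negative entries are allowed. For a gain $h>0$, consider the controller

$$\dot v=-hW\omega,\qquad u_j=U_j(v_j). \tag{3}$$

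Since $v$ and $\theta$ start at zero, $v=-hW\theta$ at all times. The choice $W=I$ is the decentralized controller of [1]. If the rows within each component are equal, then each component runs its own gather-and-broadcast controller [4].

Let $w_i^\top$ be row $i$ of $W$. Define the *gap constant*

$$\gamma(W)=\max_{i,j}\ \operatorname{osc}\big(L^+(w_i-w_j)\big).$$

For example, $\gamma(I)=R$. The first theorem shows that $\gamma$ is the quantity to minimize.

**Theorem 1.** *Let $W$ be admissible and $\gamma=\gamma(W)$.*

1. *There is $h_0>0$, depending only on the grid, the costs and $\max_i\|w_i\|_1$, such that for $h\le h_0$ the closed loop converges exponentially to a unique steady state, in which $\omega=0$. For quadratic costs, the slowest pole is $-h\alpha/\bar D+O(h^2)$.*
2. *If $h\alpha\gamma\le1$, every steady state has $\operatorname{osc}(v)\le h\gamma|\Delta p|$ and excess cost at most $\alpha(h\gamma\Delta p)^2/8$.*
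3. *For any quadratic costs, some perturbed bus gives $\operatorname{osc}(v)\ge h\gamma|\Delta p|/2-O(h^2)$ as $h\to0$. For any $\alpha$ and $\epsilon\in(0,1)$, some quadratic costs with that value of $\alpha$, and some perturbed bus, give excess cost at least $(1-\epsilon)\alpha(h\gamma\Delta p)^2/32-O(h^3)$.*

*Remark 1.* For quadratic costs, the optimal price has magnitude $|\Delta p|/\alpha$. As $h\to0$, the worst relative price gap multiplied by the slowest time constant therefore lies between $\gamma\bar D/2$ and $\gamma\bar D$. At a fixed small price gap, the convergence time is proportional to $\gamma$, within a factor of two.

*Remark 2.* Our steady-state bounds apply to any controller whose final prices satisfy $v=-hW\theta$ with $W$ admissible. This includes distributed averaging within components (Section VI). It also includes the partial-communication controller of [1], whose final marginal costs in a component are convex combinations of the values $-h\theta_j$ at its integrator buses. The lower bounds do not cover general nonlinear or time-varying price rules, or controllers that measure line flows. As in [1], measurement bias is not modeled; see [6] for its effect on multiple integrators.

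### Proof of Theorem 1

*Part 1.* This is a standard low-gain argument; compare [13]. Let $\xi$ consist of the angles and the generator frequencies. Put

$$x=\frac1{\bar D}\sum_j(D_j\theta_j+M_j\omega_j),\qquad y=\xi-x\,(\mathbf 1,0).$$

Then $\dot x=\mathbf 1^\top(p+u)/\bar D$. When $p+u=0$, the hyperplane $x=0$ is invariant. The energy $\frac12\theta^\top L\theta+\frac12\sum_jM_j\omega_j^2$ is positive definite on it and has derivative $-\sum_jD_j\omega_j^2$. By LaSalle's principle, the restriction $A$ of the open-loop matrix to this hyperplane is Hurwitz. Let $A^\top P+PA=-I$.

Now let $\theta,x,y$ denote differences between two closed-loop solutions. The difference of the inputs is $-h\Sigma(t)W\theta$, where $\Sigma(t)$ is diagonal with entries in $[\sigma_j,1/a_j]$. Since $W\mathbf 1=\mathbf 1$,

$$\dot x=-\frac{h\operatorname{tr}\Sigma}{\bar D}\,x+O(h|y|),\qquad \dot y=Ay+O(h|x|+h|y|).$$

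Hence $Z=x^2+y^\top Py$ satisfies, for constants $C,C'$ and small $h$,

$$\dot Z\le-\frac{2h\sigma}{\bar D}x^2-|y|^2+Ch\big(|x||y|+|y|^2\big)\le-2\Big(\frac{h\sigma}{\bar D}-C'h^2\Big)Z.$$

The flow is a contraction, so it has a unique equilibrium, which attracts all solutions exponentially. For quadratic costs, the closed loop is linear. The simple zero eigenvalue of the open loop has right eigenvector $(\mathbf 1,0)$ and left eigenvector given by the functional $x$. Its first-order shift is therefore $-h\alpha/\bar D$.

*Part 2.* By symmetry, assume $\Delta p<0$. In a steady state $L\theta=p+u$, so

$$v_i-v_j=-h\,(p+u)^\top L^+(w_i-w_j). \tag{4}$$

Let $X=\sum_ju_j^+\ge|\Delta p|$. By (2) and (4), $\operatorname{osc}(v)\le h\gamma X$. If some price were negative, then

$$X\le\alpha\max_jv_j<\alpha\operatorname{osc}(v)\le X,$$

a contradiction. Thus $u\ge0$ and $X=|\Delta p|$, which proves the price bound.

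Let $u^*$ be the optimal dispatch, and let $c$ be the midpoint of the range of $v$. By strong convexity and $\sum_j(u_j-u_j^*)=0$, the excess cost is at most

$$\sum_j\Big[(v_j-c)(u_j-u_j^*)-\frac{a_j}2(u_j-u_j^*)^2\Big]\le\sum_j\frac{(v_j-c)^2}{2a_j}\le\frac\alpha8\operatorname{osc}(v)^2.$$

*Part 3.* Assume $\gamma>0$, and choose $i,j$ such that $z=L^+(w_i-w_j)$ has oscillation $\gamma$. By Part 2, $u=-\Delta p\,\pi+O(h)$. Then (4) gives

$$v_i-v_j=-h\Delta p\,(z_l-\pi^\top z)+O(h^2).$$

Some bus $l$ has $|z_l-\pi^\top z|\ge\gamma/2$. The excess cost equals $\sum_r(v_r-\pi^\top v)^2/(2a_r)$, which is at least $(v_i-v_j)^2/(2(a_i+a_j))$. Choosing $a_i=a_j\le2/((1-\epsilon)\alpha)$ completes the proof. ∎

## IV. Optimal weights for given components

Let $\gamma^*(\mathcal S)$ be the minimum of $\gamma(W)$ over admissible $W$. For a nonempty set $S$, let $G_S$ be the inverse of the submatrix of $L$ indexed by $V\setminus S$, padded with zeros. Define

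$$H(\mathcal S)=\min_{\nu\ge0,\ \mathbf 1^\top\nu=1}\ \max_{S\in\mathcal S}\ \|G_S\nu\|_\infty. \tag{5}$$

This is a hitting time. Consider a random walk that waits at bus $i$ for a mean time $\nu_i/L_{ii}$, and then crosses a line chosen with probability proportional to its susceptance. Its mean time to reach $S$ from $j$ is $(G_S\nu)_j$. If it starts from the distribution $\nu$, the first bus of $S$ that it visits has distribution

$$w^S=\nu-LG_S\nu. \tag{6}$$

**Theorem 2.** *For every grid and every partition,*

$$H(\mathcal S)\le\gamma^*(\mathcal S)\le2H(\mathcal S).$$

*A gap constant of at most $2H(\mathcal S)$ is obtained when every bus of $S$ uses the nonnegative weights (6), with $\nu$ a minimizer in (5).*

*Remark 3.* The vector $\nu$ can also be fixed before any failure. A component then computes (6) from the susceptances and its own membership, without knowing how the other buses are split. The proof gives $\gamma\le2\max_S\|G_S\nu\|_\infty$ in this case.

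### A. Preliminary and intuition

A central controller could use the price $-h\nu^\top\theta$. Component $S$ imitates it by extending its own angles harmonically to the whole grid and averaging the extension with weights $\nu$. This gives (6). A unit injection at an unobserved bus $j$ makes that average wrong by $(G_S\nu)_j$.

The difficulty in the lower bound is that signed weights let a component extrapolate. We must turn any signed vector that all components can imitate into a nonnegative one. We use the following form of the maximum principle.

**Lemma 1.** *Let $K$ be diagonal and nonnegative, and suppose that $S\ne\emptyset$ or $K\ne0$. If $y\ge0$ on $S$ and $(L+K)y\ge0$ off $S$, then $y\ge0$.*

*Proof.* Suppose the minimum of $y$ is negative and is attained at $j$. Then $j\notin S$, and no term of $\sum_iB_{ij}(y_j-y_i)+K_{jj}y_j$ is positive. All these terms must vanish, so $K_{jj}=0$ and every neighbor of $j$ is also a minimizer. By connectivity, $S=\emptyset$ and $K=0$, a contradiction. ∎

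In particular, $G_S$ has nonnegative entries, and so does $(L+K)^{-1}$ when $K\neq0$. Applying the lemma to $y-G_Sq$ gives

$$y\ge0\text{ on }S\ \text{ and }\ Ly\ge q\text{ off }S\quad\Longrightarrow\quad G_Sq\le y. \tag{7}$$

### B. Proof of Theorem 2

*Upper bound.* The vector (6) sums to one and vanishes off $S$. It is nonnegative on $S$, because $G_S\nu$ is nonnegative and vanishes on $S$. Up to an additive constant,

$$L^+(w^S-w^{S'})=G_{S'}\nu-G_S\nu.$$

Both terms on the right take values in $[0,H]$, so the oscillation is at most $2H$.

*Lower bound.* Let $W$ be admissible with gap constant $\gamma$. Fix any one of its rows and call it $\nu^0$. Fix $\rho>\gamma/2$, and let $\nu$ minimize

$$\tfrac12(\nu-\nu^0)^\top L^+(\nu-\nu^0)+\rho\|\nu\|_1\qquad\text{subject to }\mathbf 1^\top\nu=1.$$

The objective is convex and coercive. Its optimality condition gives a vector $z=L^+(\nu^0-\nu)+c\mathbf 1$ such that

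$$\|z\|_\infty\le\rho,\qquad z_j=\rho\operatorname{sign}(\nu_j)\ \text{ whenever }\nu_j\ne0.$$

Let $S$ be any component, and let $w$ be the row of one of its buses. Add a constant to $L^+(w-\nu^0)$ to obtain a vector $\phi$ with $\|\phi\|_\infty\le\gamma/2$. Put $d=\phi+z$. Then $Ld=w-\nu$, which equals $-\nu$ off $S$. Since $\rho>\gamma/2$, we have $d_j>0$ where $\nu_j>0$, and $d_j<0$ where $\nu_j<0$.

We claim that $Ld^+\le-\nu^+$ off $S$; this is a discrete Kato inequality. Let $j\notin S$.

- If $d_j>0$, then $\nu_j\ge0$ and $(Ld^+)_j\le(Ld)_j=-\nu_j^+$.
- If $d_j\le0$, then $\nu_j^+=0$ and $(Ld^+)_j=-\sum_iB_{ij}d_i^+\le0$.

Apply (7) to the nonnegative vector $y=(\rho+\gamma/2)\mathbf 1-d^+$. This gives $\|G_S\nu^+\|_\infty\le\rho+\gamma/2$ for every $S$. The entries of $\nu^+$ sum to at least one, so normalizing $\nu^+$ shows that $H\le\rho+\gamma/2$. Let $\rho\downarrow\gamma/2$. ∎

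### C. Importance of a communication failure

Let $R(S,S')$ be the effective resistance between two sets, each shorted to a point. A *tie line* is a power line between different components.

**Proposition 1.** *For distinct $S,S'\in\mathcal S$, we have $\gamma^*(\mathcal S)\ge R(S,S')$. If $k=2$ and the tie lines have total susceptance $\beta$, then $\gamma^*(\mathcal S)=1/\beta$.*

*Proof.* Let $x$ equal one on $S$, equal zero on $S'$, and satisfy $Lx=0$ elsewhere. Then $q=Lx$ has $\sum_jq_j^+=1/R(S,S')$. For $i\in S$ and $j\in S'$, (2) gives

$$1=(w_i-w_j)^\top x=q^\top L^+(w_i-w_j)\le\gamma(W)/R(S,S').$$

If $k=2$, then $R(S,S')=1/\beta$. Give each bus a weight equal to the total susceptance of its tie lines divided by $\beta$. The weight vectors of the two components differ by $L\mathbf 1_S/\beta$, so $\gamma=1/\beta$. ∎

Thus the impact of a failure that splits the network in two is set by the whole cut. The rule of [1] uses a single tie line, and its gap constant is the effective resistance across that line.

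## V. Optimal communication components

Let $\Gamma_k$ be the minimum of $\gamma^*(\mathcal S)$ over partitions into $k$ components, and let $m=n/k$. We express $\Gamma_k$ through a controller that uses no communication.

Take a nonzero gain vector $\kappa\ge0$, and let $K=\operatorname{diag}(\kappa)$. The local integrators $\dot u=-K\omega$ have the steady state $u=-K(L+K)^{-1}p$. Bus $j$ therefore covers the share

$$s_j(\kappa)=\kappa_j\big[(L+K)^{-1}\big]_{jj}$$

of a perturbation at its own location. For $t>0$, define

$$\Lambda(t)=\sup\Big\{\sum_j\kappa_j:\ s_j(\kappa)\le1/t\ \text{ for all }j\Big\}.$$

We set $\Lambda(t)=0$ if no $\kappa$ qualifies, and use $1/0=\infty$ and $1/\infty=0$.

**Theorem 3.** *For every grid, $2\le k\le n$ and $0<t<k<t'$,*

$$\frac{k-t}{2t\,\Lambda(t)}\le\Gamma_k\le\frac{4k}{(t'-k)\,\Lambda(t')}.$$

*In particular,*

$$\frac1{2\Lambda(k/2)}\le\Gamma_k\le\frac4{\Lambda(2k)}.$$

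The next theorem makes these bounds explicit.

**Theorem 4.** *Let $k\ge2$ and $m=n/k$.*

1. *On every grid, if $m\ge8$, then $\displaystyle\Gamma_k\le\frac{64}{mn}\sum_{i>m/8}\frac1{\lambda_i}$.*
2. *If the weighted grid is vertex-transitive, then $\displaystyle\Gamma_k\ge\frac1{8mn}\sum_{i>4m}\frac1{\lambda_i}$.*
3. *On every grid, if $m\ge4$, then $\Gamma_k\le64k^2/(nb)$.*

*Remark 4.* The proof in [1] bounds the price gap without communication by $4h|\Delta p|\sum_{i\ge2}1/\lambda_i$. In Part 1, the $\lfloor m/8\rfloor$ lowest modes are absent from the sum, however weakly the grid is connected, and the rest is divided by $mn$.

*Remark 5.* The components can be given nearly equal sizes. Suppose $2k\le n$, and take an optimal partition into $2k$ components. Keep the $k$ smallest, each of which has at most $m$ buses. Distribute the other buses among them, and let each copy a price of its new component. This gives $k$ components of size at most $\lceil m\rceil$ and gap constant at most $\Gamma_{2k}$. Also, merging components preserves admissibility, so $\Gamma_k$ is nondecreasing in $k$.

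*Remark 6.* The two sides of Theorem 3 evaluate $\Lambda$ at different points. They agree within a constant factor when $\Lambda(k/2)/\Lambda(2k)$ is bounded. In general, they determine $\Gamma_k$ up to a constant factor in $k$ as well as in the value.

### A. Preliminary and intuition

By Theorem 2, every component should be quick to reach from every bus. We obtain such components by treating the gains $\kappa_j$ as charges, and coloring the buses so that charges of the same color repel. At an energy minimum, no bus sees a much higher potential from its own color than from another color. The maximum principle extends this comparison to all buses, with no loss that depends on $n$ or $k$.

**Lemma 2.** *Let $K\ne0$ be diagonal and nonnegative, and let $Q=(L+K)^{-1}$. Let $x\ge0$ and $\eta=\max_jx_jQ_{jj}$. Then $V$ can be split into $k$ classes, possibly empty, such that any two classes satisfy*

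$$\|Qx_S-Qx_{S'}\|_\infty\le\eta.$$

*Proof.* Choose classes such that moving a single bus does not decrease $\sum_Sx_S^\top Qx_S$. Fix two classes $S,S'$, and let $z=Q(x_S-x_{S'})$. Moving $j$ from $S$ to $S'$ changes the sum by

$$2x_j\,(x_jQ_{jj}-z_j).$$

Hence $z_j\le\eta$ on $S_0=\{j\in S:x_j>0\}$. Off $S_0$,

$$(L+K)(\eta\mathbf 1-z)=\eta K\mathbf 1+x_{S'}\ge0.$$

Lemma 1 gives $z\le\eta\mathbf 1$. Exchanging $S$ and $S'$ gives $z\ge-\eta\mathbf 1$. ∎

The next lemma relates $\Lambda$ to the spectrum. Uniform gains may give a weakly attached bus a large share, so we lower the gains at some buses. This is a version of the reweighting in [11, Lemma 1], and we include a proof. Let

$$N(\mu)=\sum_{i=1}^n\frac{\mu}{\mu+\lambda_i},\qquad\mu>0.$$

**Lemma 3.** *If $N(\mu)\le n/(2t)$, then $\Lambda(t)\ge n\mu/2$.*

*Proof.* Since $N(\mu)\ge1$, we have $n>t$. On $(0,\mu]^n$, consider

$$\Phi(\kappa)=\log\det(L+K)-\frac1t\sum_j\log\kappa_j.$$

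The principal cofactors of $L$ have a common value $c>0$. Keeping only the largest gain shows that $\det(L+K)\ge c\,\kappa_{\max}$. Therefore

$$\Phi(\kappa)\ge\log c+\Big(1-\frac nt\Big)\log\kappa_{\max}+\frac1t\sum_j\log\frac{\kappa_{\max}}{\kappa_j}.$$

The right side tends to infinity as $\min_j\kappa_j\to0$, so $\Phi$ has a minimizer.

We have $\kappa_j\,\partial\Phi/\partial\kappa_j=s_j-1/t$. At the minimizer, it follows that $s_j\le1/t$ for all $j$, with equality if $\kappa_j<\mu$. Since $(L+K)^{-1}\succeq(L+\mu I)^{-1}$,

$$\sum_js_j=n-\operatorname{tr}\big(L(L+K)^{-1}\big)\le N(\mu)\le\frac n{2t}.$$

Thus at most $n/2$ gains are below $\mu$, and $\sum_j\kappa_j\ge n\mu/2$. ∎

### B. Proof of Theorem 3

*Upper bound.* Let $\kappa$ satisfy $s_j(\kappa)\le1/t'$ for all $j$. Apply Lemma 2 with $K=\operatorname{diag}(\kappa)$ and $x=\kappa$, and put $\psi^S=Q\kappa_S$. Since $(L+K)\mathbf 1=\kappa$, the $k$ vectors $\psi^S$ sum to $\mathbf 1$. Any two of them differ by at most $1/t'$ in each entry, so

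$$0<\frac1k-\frac1{t'}\le\psi^S_j\le\frac1k+\frac1{t'}\qquad\text{for all }S\text{ and }j.$$

In particular, no class is empty. Off $S$, we have $L\psi^S=-K\psi^S\le-(1/k-1/t')\kappa$. The vector

$$y=\frac{(1/k+1/t')\mathbf 1-\psi^S}{1/k-1/t'}$$

is therefore nonnegative and satisfies $Ly\ge\kappa$ off $S$. By (7),

$$\|G_S\kappa\|_\infty\le\|y\|_\infty\le\frac{2k}{t'-k}.$$

Take $\nu=\kappa/\sum_j\kappa_j$ in (5). Theorem 2 gives $\Gamma_k\le4k/\big((t'-k)\sum_j\kappa_j\big)$. Optimizing over $\kappa$ proves the bound.

*Lower bound.* Let $\mathcal S$ be any partition into $k$ components, and let $H=H(\mathcal S)$. Then $H>0$, because no probability vector is supported on two disjoint sets. Let $w^S$ be the weights in Theorem 2. Define

$$\bar w=\frac1k\sum_Sw^S,\qquad\epsilon=\frac{k-t}{2tH},\qquad\kappa=\epsilon\bar w,\qquad Q=(L+K)^{-1}.$$

Fix $S$, and let $z=L^+(w^S-\bar w)$. This is an average of vectors with oscillation at most $2H$, so $\operatorname{osc}(z)\le2H$. Using $Q\kappa=\mathbf 1$ and $QL=I-QK$, we get

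$$Qw^S=Q\bar w+QLz=\frac1\epsilon\mathbf 1+z-QKz.$$

The matrix $QK$ is nonnegative and its rows sum to one. Hence every entry of $Qw^S$ is at most $1/\epsilon+2H$.

The supports of the $w^S$ are disjoint, so $\kappa_j=\epsilon w_j^S/k$ for $j\in S$. Since $Q$ and $w^S$ are nonnegative,

$$s_j(\kappa)=\frac\epsilon k\,Q_{jj}w_j^S\le\frac\epsilon k\,(Qw^S)_j\le\frac{1+2\epsilon H}k=\frac1t.$$

Thus $\Lambda(t)\ge\sum_j\kappa_j=\epsilon$. By Theorem 2,

$$\gamma^*(\mathcal S)\ge H\ge\frac{k-t}{2t\,\Lambda(t)}.\qquad∎$$

### C. Proof of Theorem 4

Write $T(r)=\sum_{i>r}1/\lambda_i$ for $r\ge1$.

*Part 1.* Let $\mu=m/(8T(m/8))$. Then

$$N(\mu)\le\frac m8+\mu\,T(m/8)=\frac n{4k}.$$

Lemma 3 gives $\Lambda(2k)\ge mn/(16T(m/8))$. Apply Theorem 3.

*Part 2.* Assume $T(4m)>0$. Suppose that $s_j(\kappa)\le2/k$ for all $j$, and let the largest gain be $\mu=\kappa_l$. By transitivity, the diagonal entries of $(L+\mu I)^{-1}$ are equal. Therefore

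$$\frac{N(\mu)}n=\mu\big[(L+\mu I)^{-1}\big]_{ll}\le s_l(\kappa)\le\frac2k,$$

so $N(\mu)\le2m$. Every index $i>4m$ has $\lambda_i>\mu$, since otherwise $N(\mu)\ge i/2>2m$. Hence

$$2m\ge N(\mu)\ge\mu\,T(4m)/2.$$

Since $\sum_j\kappa_j\le n\mu$, we obtain $\Lambda(k/2)\le4mn/T(4m)$. Apply Theorem 3.

*Part 3.* Let $r=4k\le n$ and $\mu=b/r^2$. Fix a bus $j$ and a vector $x$. At least $r$ buses lie within $r$ hops of $j$, and one of them, say $i$, has $x_i^2\le\|x\|_2^2/r$. The Cauchy–Schwarz inequality along a shortest path from $j$ to $i$ gives

$$|x_j|\le\sqrt{\|x\|_2^2/r}+\sqrt{(r/b)\,x^\top Lx}.$$

A second application gives

$$x_j^2\le\Big(\frac1{r\mu}+\frac rb\Big)\,x^\top(L+\mu I)x.$$

Taking $x=(L+\mu I)^{-1}e_j$ yields $s_j(\mu\mathbf 1)\le1/r+r\mu/b=1/(2k)$. Thus $\Lambda(2k)\ge nb/(16k^2)$. Apply Theorem 3. ∎

## VI. A variation for arbitrary gains

For the weights (6), we have proved stability only at small gains. For quadratic costs, part of the benefit is available at every gain, by choosing the components and leaving the controller unchanged.

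Join the buses of each component by any connected undirected communication graph, and run the distributed averaging controller of [2]:

$$\dot u_j=-\frac h{a_j}\,\omega_j-\sum_{i\sim j}(a_ju_j-a_iu_i). \tag{8}$$

Let $\pi(S)=\sum_{j\in S}\pi_j$ and $\pi_{\max}=\max_j\pi_j$.

**Theorem 5.** *Suppose that the costs are quadratic and $k\pi_{\max}\le1/4$. Every grid has a partition into $k$ components with the following property. For all $h>0$, the system (1), (8) converges to a steady state with $\omega=0$, whose marginal costs are $v=-hW\theta$ for an admissible $W$ that is independent of $h$ and satisfies*

$$\gamma(W)\le12\,k\,\pi_{\max}R.$$

For equal costs, the bound is $12R/m$, compared with $R$ without communication.

*Proof.* Convergence holds for any partition, by the usual Lyapunov argument [2]. The sums $\sum_{j\in S}(u_j+h\theta_j/a_j)$ remain zero. In a steady state, the marginal costs agree within each component, so they equal $-h(w^S)^\top\theta$ with $w^S=\pi_S/\pi(S)$. The steady state exists and is unique, because it solves the positive definite system

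$$\Big(L+h\alpha\sum_S\frac{\pi_S\pi_S^\top}{\pi(S)}\Big)\theta=p.$$

Let tildes denote deviations from it. The function

$$\tfrac12\tilde\theta^\top L\tilde\theta+\tfrac12\sum_jM_j\omega_j^2+\tfrac1{2h}\sum_ja_j\tilde u_j^2$$

is positive definite on the subspace where the conserved sums vanish. Its derivative is

$$-\sum_jD_j\omega_j^2-\frac1h\sum_{\text{links }(i,j)}(a_i\tilde u_i-a_j\tilde u_j)^2.$$

LaSalle's principle gives convergence.

To choose the partition, fix a bus $o$ and let $K=e_oe_o^\top/R$. Direct multiplication shows that $Q=(L+K)^{-1}=R\,\mathbf 1\mathbf 1^\top+G_{\{o\}}$. The matrix $G_{\{o\}}$ is nonnegative and positive semidefinite, and its diagonal entries are effective resistances to $o$. Hence all entries of $Q$ lie in $[R,2R]$. Lemma 2 with $x=\pi$ gives classes such that

$$\|Q(\pi_S-\pi_{S'})\|_\infty\le2R\pi_{\max}.$$

Entry $o$ of this vector shows that $|\pi(S)-\pi(S')|\le2\pi_{\max}$. Thus $\pi(S)\ge1/k-2\pi_{\max}\ge1/(2k)$, and no class is empty. Now write

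$$w^S-w^{S'}=\frac{(\pi_S-\pi_{S'})+\big(\pi(S')-\pi(S)\big)\,w^{S'}}{\pi(S)}.$$

On vectors with zero sum, $Q$ and $L^+$ agree up to an additive constant. Since $\operatorname{osc}(Qw^{S'})\le R$,

$$\operatorname{osc}\big(L^+(w^S-w^{S'})\big)\le\frac{4R\pi_{\max}+2R\pi_{\max}}{\pi(S)}\le12k\pi_{\max}R.\qquad∎$$

## VII. Examples

All susceptances in this section equal one. Call a component *contiguous* if it is connected in the power grid. This is always the case when communication links run parallel to power lines.

### A. A ring of 100 buses

Without communication, $\gamma=R=25$. Now split the ring into ten arcs of ten buses. Opposite arcs are joined by two paths of 41 lines each. By Proposition 1, $\gamma\ge20.5$ for every choice of weights.

Instead, put bus $j$ in component $j\bmod10$ and use uniform weights. For two components at offset $r$, the vector $L^+(w^S-w^{S'})$ has period ten. It is the potential of a current $1/10$ between two points at distance $r$ on a ring of ten lines, so its oscillation is $r(10-r)/100$. Hence $\gamma=0.25$.

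Both designs use 90 communication links, although the interleaved links are longer. Interleaving lowers the gap constant by a factor of at least 82. For equal quadratic costs, the interleaved design is realized by (8) and is stable at every gain.

### B. Large rings and tori

Consider components of at most $m$ buses, where $m$ divides $n$ and $16\le m\le n^{1/3}$. The least gap constants have the following orders.

| Grid | No communication | Contiguous components | Arbitrary components |
|---|---|---|---|
| Ring | $n$ | $n$ | $n/m^2$ |
| $\sqrt n\times\sqrt n$ torus | $\log n$ | $\log n$ | $(\log n)/m$ |

The entries without communication are the standard orders of $R$ [8]. They are also upper bounds for contiguous components, since $W=I$ is always admissible.

For the contiguous lower bounds, apply Proposition 1 to the components of two antipodal buses. On the ring, $R(S,S')\ge n/4-m$. On the torus, center squares of radius $r$ at the first bus, for $m-1\le r\le\lfloor\sqrt n/2\rfloor-m$. Their boundaries are disjoint cutsets between the two components, with at most $8r+4$ lines each. The Nash-Williams inequality [8] bounds the resistance below by the sum of the reciprocal sizes of disjoint cutsets, which is $\Omega(\log n)$.

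For arbitrary components, Remark 5 places the optimum between $\Gamma_k$ and $\Gamma_{2k}$. For $i\ge2$, the ring has $\lambda_i=\Theta(i^2/n^2)$ and the torus has $\lambda_i=\Theta(i/n)$. For $1\le r\le n/2$, this gives $T(r)=\Theta(n^2/r)$ and $T(r)=\Theta(n\log(n/r))$, respectively. Parts 1 and 2 of Theorem 4 then give the last column. The ring also shows that the order $k^2/(nb)$ in Part 3 cannot be improved.

## VIII. Conclusion

We studied how well linear integral controllers can agree on a price when they form separate communication components, under the DC power flow model. For given components, the least gap constant is a hitting time, within a factor of two. For the best $k$ components, it is determined, up to constant factors in the value and in $k$, by how much gain local integrators can carry before some bus covers $1/k$ of its own perturbation. On rings and tori, small components improve the order of the gap when they are interleaved, but not when they follow the power lines. It remains open whether a controller that is stable at every gain can reach the bounds of Theorem 3 on every grid.
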